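# A SHORT PROOF OF CORRECTED PROBABILITY BOUNDS FOR MULTIPLE OBJECTIVE PROBABILISTIC BRANCH AND BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Zabinsky (2014) state that multiple objective probabilistic branch and bound (MOPBnB), applied to $m$ noisy objectives, retains part of a relaxed Pareto optimal set with probability at least $(1-\alpha)(1-m\alpha)$. We give a short, self-contained proof, with a better constant, by following one sample point at a time. We assume independent normal replications and two conditions that the original argument uses tacitly: the replication numbers rest on a valid lower bound for the gaps between objective values, and the target set is closed under dominance. Examples show that the statement is false if either condition is dropped. Under the same assumptions, the accompanying concentration theorem follows in two lines when read as an unconditional bound. Read as a conditional probability, it is false.

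## 1 INTRODUCTION

When a simulation reports several conflicting performance measures, the natural goal is to locate the Pareto optimal set (Hunter et al. 2019). The MOPBnB algorithm of Huang and Zabinsky (2014), cited below as HZ, partitions the solution space and discards each subregion that holds no non-dominated sample point. Since pruning is permanent, one wants a guarantee that some good solutions survive. The main result of HZ, their Corollary 5, says that the retained region meets a target set of near-optimal solutions with probability at least $(1-\alpha)(1-m\alpha)$. Their Theorem 6 attaches the same bound to the growth of the concentration of good solutions. Huang and Zabinsky (2025) restate the first result, with a slightly different distance, and refer to HZ for its proof. We know of no other proof.

The original argument quotes a quantile lemma and the ranking theorem of Bechhofer, Dunnett, and Sobel (1954). It asks that all sample points be ranked correctly in every objective at every iteration. The concentration theorem then takes an appendix of volume estimates. We ask only that one point per iteration is not overtaken by a worse one. An averaging argument and a union bound produce a single event on which both results hold, and the appendix becomes unnecessary. The required facts about the replication rules are proved in full.

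The printed statements cannot be proved without qualification, because they have counterexamples. Our assumptions (A2) and (A3) make explicit two steps of the original argument. With them we obtain the stated bound for all parameter values, any number of objectives, and mixed continuous and integer variables.

Several ideas come from earlier work. The plan of hitting the target in the first iteration and then relying on the survival of non-dominated points is from HZ. The sample size calculation goes back to Brooks (1958). Following one good survivor through rounds with summable error probabilities is familiar from median elimination (Even-Dar, Mannor, and Mansour 2006). Our treatment of unknown variances is the argument of Stein (1945), as applied by Bechhofer, Dunnett, and Sobel (1954). It is also well known that distance-based quality measures can disagree with dominance (Zitzler et al. 2003).

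Section 2 recalls the algorithm, and Section 3 contains the entire proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Multiple Objective Probabilistic Branch and Bound

The problem is to minimize a measurable function $f=(f_1,\ldots,f_m)$ over a hyper-rectangle $S$ with continuous or integer coordinates. The volume $v$ is Lebesgue measure in the continuous coordinates and counting measure in the others. Inequalities between vectors are componentwise. With $S_e$ denoting the Pareto optimal set, let

$$D(x)=\inf\{\|f(x)-f(x^*)\| : x^*\in S_e,\ f(x^*)\le f(x)\},$$

which is taken to be finite and measurable. Let $y(\delta,S)$ be the $\delta$ quantile of $D$ under the uniform distribution on $S$. The target set $L=L(\delta,S)=\{x\in S: D(x)\le y(\delta,S)\}$ satisfies

$$v(L)\ge\delta\, v(S). \tag{1}$$

Section 3 does not use the particular form of $D$, so any other distance may be substituted.

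**MOPBnB (Huang and Zabinsky 2014)**

**Step 0. Initialize:** Fix $\delta,\alpha\in(0,1)$ and an integer $B\ge2$, and write $\alpha_k=\alpha/B^k$. Divide $S$ into $B$ subregions and set $k=1$.

**Step 1. Sample:** Keep the points already in the current subregions, and add independent uniform points until each subregion has $N_k=\lceil\ln\alpha_k/\ln(1-\delta)\rceil$ of them. Let $X_k$ be the resulting set of distinct points.

**Step 2. Estimate:** Run new replications at each $x\in X_k$ and let $\hat f^k(x)$ be their mean. The replication numbers are specified in Section 3.

**Step 3. Compare:** Let $NS_k$ consist of the points of $X_k$ that are non-dominated with respect to $\hat f^k$.

**Step 4. Update:** Prune the subregions that contain no point of $NS_k$, and let $T_k$ be the union of the others. Divide each of these into $B$ parts unless it is below a preset size.

**Step 5. Stop or repeat:** Stop if no subregion could be divided. Otherwise increase $k$ by one and go to Step 1.

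All we need from Steps 4 and 5 is that $NS_k\subseteq T_k$ and, if the algorithm continues, $NS_k\subseteq X_{k+1}$. Below, $k$ ranges over the iterations that are performed.

## 3 Performance Analysis

Theorem 1 is the core of the proof and already covers the case without noise. Theorem 2 verifies its hypothesis under noise. Corollaries 3 and 4 are the corrected main results of HZ.

Let $\mathcal F_k$ be the history through Step 1 of iteration $k$. Say that $x\in X_k$ is *overtaken in objective $l$* at iteration $k$ if some $x'\in X_k$ satisfies

$$f_l(x')>f_l(x)\quad\text{and}\quad \hat f^k_l(x')\le \hat f^k_l(x).$$

**Theorem 1** *Suppose there are constants $\beta_k\ge0$ such that, for all $k$, $l$ and $x\in X_k$,*

$$P(x\text{ is overtaken in objective }l\text{ at iteration }k\mid\mathcal F_k)\le\beta_k. \tag{2}$$

*Then, with probability at least $(1-\alpha/B)(1-m\sum_k\beta_k)$, there are points $x_0\in X_1\cap L$ and $x_k\in NS_k$, $k\geq 1$, such that*

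$$f(x_0)\ge f(x_1)\ge f(x_2)\ge\cdots. \tag{3}$$

*Proof.* By (1), one of the initial subregions $\sigma$ has $v(\sigma\cap L)\ge\delta v(\sigma)$. Its $N_1$ points all miss $L$ with probability at most $(1-\delta)^{N_1}\le\alpha/B$. Hence the event $G=\{X_1\cap L\ne\emptyset\}\in\mathcal F_1$ has probability at least $1-\alpha/B$.

On $G$, choose $x_0\in X_1\cap L$. Given $x_{k-1}\in X_k$, choose $x_k\in NS_k$ with $\hat f^k(x_k)\le\hat f^k(x_{k-1})$. Such a point exists because $X_k$ is finite, and it is carried into the next iteration. In each choice, take the earliest sampled candidate.

If $f(x_k)\le f(x_{k-1})$ fails, then $x_{k-1}$ is overtaken in some objective at iteration $k$. Since $G$ and $x_{k-1}$ are determined by $\mathcal F_k$, (2) bounds the probability of this, given $G$, by $m\beta_k$. Summing over $k$ completes the proof. □

Without noise, (2) holds with $\beta_k=0$. With noise we make two assumptions.

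**(A1)** Given $\mathcal F_k$, the replications of iteration $k$ are independent, and those at $x$ are identically distributed normal vectors with mean $f(x)$. The $m$ components of a replication may be correlated.

**(A2)** A number $d_k>0$, determined by $\mathcal F_k$, satisfies $|f_l(x)-f_l(x')|\ge d_k$ for all $l$ and all distinct $x,x'\in X_k$.

Assumption (A2) is the indifference-zone hypothesis of the ranking theorem quoted in HZ. Either of the following rules may be used in Step 2.

**Rule I (known variance bound).** Suppose all noise variances are at most $s^2$. Let $z$ be the $1-\alpha_k/2$ standard normal quantile. Take $R_k\ge(2zs/d_k)^2$ replications at each point, where $R_k$ is determined by $\mathcal F_k$.

**Rule II (unknown variance).** Suppose objective $l$ has noise variance $a(x)s_l^2$ at $x$, with $a(x)>0$ known and $s_l>0$ unknown. First take $a(x)r_0\ge2$ replications at each of the $M$ points of $X_k$. Form the usual pooled estimates $\hat s_l^2$, so that $\nu\hat s_l^2/s_l^2\sim\chi^2_\nu$ with $\nu=\sum_x(a(x)r_0-1)$. Choose $h>0$ such that

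$$P\left(Z_j-Z_{j+1}<\sqrt2\,hU\ \text{ for } 1\le j<M\right)\ge1-\alpha_k, \tag{4}$$

where $Z_1,\ldots,Z_M,U$ are independent, the $Z_j$ are standard normal, and $U\sim\sqrt{\chi^2_\nu/\nu}$. Then bring the total at each $x$ to $a(x)r$, where

$$r\ge\max\left\{r_0,\ \max_l\,2(h\hat s_l/d_k)^2\right\}. \tag{5}$$

Here $r_0$ is determined by $\mathcal F_k$, and $r$ by $\mathcal F_k$ and $\hat s_1,\ldots,\hat s_m$. Both are chosen to make the replication numbers integers.

Rule II is the two-stage procedure behind Theorem 3 and Corollary 5 of HZ, applied to all current points. Their formula has $d_k/2$ in place of $d_k$, which (5) allows. We have restored the factor $a(x)$, which their second-stage term omits. Rule I is the formula in Step 2 of HZ, with valid bounds in place of the estimated gap and variance.

**Theorem 2** *Under (A1) and (A2), either rule gives (2) with $\beta_k=\alpha_k$.*

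*Proof.* Condition on $\mathcal F_k$, fix $l$, and write $e=\hat f^k_l-f_l$.

*Rule I.* List the points with a larger value of $f_l$ than $x$ as $w_1,w_2,\ldots$, in increasing order. By (A2), $w_j$ overtakes $x$ only if $e(x)-e(w_j)\ge jd_k$. This difference is centered normal with standard deviation at most $2s/\sqrt{R_k}\le d_k/z$. So the event has probability at most $Q(jz)$, where $Q$ is the standard normal tail. Since $2Q$ is log-concave and $2Q(0)=1$, we have $2Q(jz)\le(2Q(z))^j=\alpha_k^j$. As $\alpha_k<1/2$, the total is at most $\frac12\sum_{j\ge1}\alpha_k^j\le\alpha_k$.

*Rule II.* List all of $X_k$ as $w_1,\ldots,w_M$, in increasing order of $f_l$. The mean of a normal sample is independent of its residuals. Hence, given $\hat s_1,\ldots,\hat s_m$, the errors $e(w_j)$ are independent $N(0,s_l^2/r)$. It follows that $Z_j=\sqrt r\,e(w_j)/s_l$ and $U=\hat s_l/s_l$ have the joint law used in (4). With probability at least $1-\alpha_k$, therefore,

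$$e(w_j)-e(w_{j+1})<h\hat s_l\sqrt{2/r}\le d_k\quad\text{for all }j<M.$$

By (A2), the estimates then increase strictly along the list, and no point is overtaken. □

So far no relation between $D$ and dominance has been used. To place the points $x_k$ in $L$, we need a property that HZ assert in the proof of their Theorem 2.

**(A3)** If $x\in L$, $x'\in S$ and $f(x')\le f(x)$, then $x'\in L$.

**Corollary 3** (cf. HZ, Theorem 2 and Corollary 5) *Under (A1)–(A3) and either rule,*

$$P(NS_k\cap L\ne\emptyset\text{ for all }k)\ge\left(1-\frac\alpha B\right)\left(1-\frac{m\alpha}{B-1}\right). \tag{6}$$

*In particular, with probability at least $(1-\alpha)(1-m\alpha)$, both $NS_k$ and the retained region $T_k$ meet $L$ at every iteration. Without noise, (A3) alone gives probability at least $1-\alpha/B$.*

*Proof.* By (3) and (A3), $x_k\in NS_k\cap L\subseteq T_k\cap L$. Apply Theorem 1 with $\sum_k\beta_k\le\alpha/(B-1)$, or with $\beta_k=0$ if there is no noise. If $m\alpha\le1$, the right side of (6) is at least $(1-\alpha)(1-m\alpha)$. Otherwise the latter is negative. □

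The *concentration* after iteration $k$ is $\mathscr C_k=v(T_k\cap L)/v(T_k)$. For $K\ge2$, the hypothesis of Theorem 6 of HZ is the event $H_K$ that iteration $K$ is reached and $\min_{x\in NS_k}D(x)>y(\delta,S)$ for all $k<K$.

**Corollary 4** (cf. HZ, Theorem 6) *Under the assumptions of Corollary 3, the following holds with probability at least $(1-\alpha)(1-m\alpha)$: for every $K\ge2$, if $H_K$ occurs, then $\mathscr C_{k+1}\ge\mathscr C_k$ for all $k<K$.*

*Proof.* Each $H_K$ implies $NS_1\cap L=\emptyset$. So no $H_K$ occurs on the event in (6), and the implication holds there. □

This is the form that the appendix of HZ addresses, since its probability estimates are not conditioned on $H_K$. The proof shows that the bound holds simply because $H_K$ is unlikely. Example 3 below shows that the conditional version is false. If the hypothesis is instead taken to mean that no sampled point at all lies in $L$, then it fails on $G$. That version holds with probability at least $1-\alpha/B$ without (A1)–(A3).

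## 4 Examples

The three examples use $S=[0,1]$, $m=2$, and the parameters of the experiments in HZ: $\delta=0.1$, $\alpha=0.05$ and $B=2$. Thus $N_1=36$ and $(1-\alpha)(1-m\alpha)=0.855$.

**Example 1: (A3) cannot be dropped.** Let $f(0)=(0,6)$ and $f(1/8)=(1,0)$. At all other points let

$$f(x)=(x,x)+\begin{cases}(2,6), & x<1/4,\\ (1,3), & 1/4\le x<1/2,\\ (6,6), & x\ge1/2.\end{cases}$$

The Pareto optimal set is $\{0,1/8\}$, which is almost surely never sampled. We have $D<2.3$ on $[0,1/4)$ and $D>2.9$ elsewhere, so $L\subseteq[0,1/4)$. However, each point of the middle piece dominates every non-optimal point of the other two pieces.

With probability $1-2^{-36}$, the first iteration samples the middle piece. Without noise, $H_2$ then occurs, $T_1=[0,1/2)$ and $T_2=[1/4,1/2)$. Hence $T_2\cap L=\emptyset$ and $\mathscr C_2=0<\mathscr C_1$, so the conclusions of both corollaries fail.

Both objectives are injective, so (A2) can be met. With normal noise and Rule II, the proof of Theorem 2 shows that all rankings are correct with probability at least $0.9$. The same failure therefore has probability above $0.89$. The bounds on $D$ also hold for the distance to the whole frontier, which is the definition used by Huang and Zabinsky (2025).

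**Example 2: an estimated gap cannot replace (A2).** The implemented Step 2 of HZ takes $R^o$ initial replications and raises their number to $\max\{R^o,\lceil(2zS^*/d^*)^2\rceil\}$. Here $S^*$ is the largest sample standard deviation and $d^*$ is the smallest gap between sample means. Let $R^o\ge2$ and $f(x)=(tx,tx)$, and add the same $N(0,1)$ noise to both objectives. For every $t>0$ we have $L=[0,0.1]$, and (A1) and (A3) hold.

Use the same sample points and noise for all $t\ge0$. At $t=0$, almost surely, the sample means at each stage are distinct and $(2zS^*/d^*)^2$ is not an integer. So, almost surely, the replication number and the single point of $NS_1$ are the same for all sufficiently small $t$ as for $t=0$. At $t=0$, symmetry puts that point in each half of $S$ with probability $1/2$. Therefore $P(T_1\cap L\ne\emptyset)\to1/2$ as $t\downarrow0$.

**Example 3: Corollary 4 fails conditionally on $H_K$.** Suppose there is no noise, and let $f_1=f_2$ take the values $0,2,1,3$ on $[0,1/8)$, $[1/8,1/4)$, $[1/4,1/2)$, $[1/2,1]$, respectively. Then $L=[0,1/8)$ and (A3) holds. The event $H_3$ says that the first two iterations sample no point of $L$, and it has positive probability. On this event $T_1=[0,1/2)$ and $T_2=[1/4,1/2)$, so $\mathscr C_1=1/4$ and $\mathscr C_2=0$. Thus $P(\mathscr C_2\ge\mathscr C_1\mid H_3)=0$.

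**Remark.** Assumption (A3) does hold when $m=2$, $f$ is continuous, and the frontier $F=f(S_e)$ is connected, as for the Fonseca and Fleming function tested in HZ. To see this, let $u'=f(x')\le u=f(x)$, and let $p\in F$ satisfy $p\le u$. It suffices to find $p'\in F$ with $p'\le u'$ and $\|u'-p'\|\le\|u-p\|$, since then $D(x')\le D(x)$.

If $p\le u'$, take $p'=p$. Otherwise, by symmetry, assume $p_1>u_1'$. Compactness gives $q\in F$ with $q\le u'$, and connectedness then gives $p'\in F$ with $p_1'=u_1'$. No point of $F$ dominates another, so $p_2\le p_2'\le q_2\le u_2'$. Hence $p'\le u'$ and $\|u'-p'\|=u_2'-p_2'\le u_2-p_2\le\|u-p\|$.

## 5 Conclusion

Under (A1)–(A3) and either replication rule, the intersection bound and the unconditional concentration bound for MOPBnB come from one event. On that event, the first iteration hits the target, and each later choice of a non-dominated successor is at least as good as the last. A complete ranking is not required, and with a known variance bound the quantile in the replication rule does not depend on the number of sample points.

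The main practical limitation is (A2), which excludes ties and usually cannot be checked for a black box. By Example 2, a general guarantee for estimated gaps would need a weaker conclusion, such as one with a tolerance in the objective values.

## REFERENCES

Bechhofer, R. E., C. W. Dunnett, and M. Sobel. 1954. "A Two-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with a Common Unknown Variance". *Biometrika* 41:170–176.

Brooks, S. H. 1958. "A Discussion of Random Methods for Seeking Maxima". *Operations Research* 6 (2): 244–251.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Huang, H., and Z. B. Zabinsky. 2014. "Multiple Objective Probabilistic Branch and Bound for Pareto Optimal Approximation". In *Proceedings of the 2014 Winter Simulation Conference*, edited by A. Tolk, S. Y. Diallo, I. O. Ryzhov, L. Yilmaz, S. Buckley, and J. A. Miller. IEEE.

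Huang, H., and Z. B. Zabinsky. 2025. "Non-linear Multi-objective Optimization with Probabilistic Branch and Bound". arXiv:2506.04554.

Hunter, S. R., E. A. Applegate, V. Arora, B. Chong, K. Cooper, O. Rincón-Guevara, and C. Vivas-Valencia. 2019. "An Introduction to Multiobjective Simulation Optimization". *ACM Transactions on Modeling and Computer Simulation* 29 (1). doi:10.1145/3299872.

Stein, C. 1945. "A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance". *Annals of Mathematical Statistics* 16 (3): 243–258.

Zitzler, E., L. Thiele, M. Laumanns, C. M. Fonseca, and V. Grunert da Fonseca. 2003. "Performance Assessment of Multiobjective Optimizers: An Analysis and Review". *IEEE Transactions on Evolutionary Computation* 7 (2): 117–132.
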